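# Optimal Semi-Bandit Regret for Monotone Stochastic Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic probing problem, a decision maker adaptively inspects at most $k$ of $n$ independent random items and earns a reward that depends on the values found. Examples include Pandora's box, prophet inequalities and combinatorial semi-bandits with nonlinear rewards. Suppose that the distributions are unknown, the problem is repeated for $T$ rounds, and only probed values are observed. For monotone rewards, the best regret bounds we know of are $O(\sqrt{nT}\log^{3/2}T+n\log T)$ and $\Omega(\sqrt{nT})$. We show that neither is tight. For all $n\ge2$, $k\le n$ and $T$, and arbitrary distributions on $[0,1]$, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{nT\log(ek)}\Big\}\Big).$$
The upper bound is attained by Planning with Age Subsidies (PAS), which solves one planning problem per round and does not need to know $T$. PAS penalizes rarely observed items and subsidizes each item in proportion to the time since it was last probed. The lower bound holds even for non-adaptive problems. Without monotonicity, the same arguments give the rate $\Theta(\min\{T,\sqrt{nsT}\})$ for supports of size $s\ge\max\{2,\ln k\}$.

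## 1 Introduction

The minimax regret of the stochastic multi-armed bandit is known up to a constant factor. With $n$ arms and $T\ge n$ rounds, every algorithm has worst-case regret $\Omega(\sqrt{nT})$ (Auer et al. 2002b). The UCB algorithm comes within a factor $\sqrt{\log T}$ of this bound (Auer et al. 2002a), and MOSS attains it (Audibert and Bubeck 2009).

Many decisions involve several random items at once, and the reward is often not their sum. A buyer who collects $k$ offers keeps the best one. A firm that pays to inspect projects decides after each inspection whether to continue. In such problems the expected reward depends on the whole distribution of each item. The learner must estimate these distributions from the items it chooses to probe, which is called *semi-bandit feedback*.

Monotonicity makes this possible for arbitrary distributions. Chen et al. (2016) obtained regret $O(\sqrt{knT\log T})$ for choosing $k$ items non-adaptively under a bounded monotone reward. Agarwal, Ghuge and Nagarajan (2024) introduced a framework for adaptive problems, with regret $\tilde O(n\sqrt{sT})$ for supports of size $s$. Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) then gave near-optimal bounds. In particular, Zhuo and Nagarajan proved $O(\sqrt{nT}\log^{3/2}T+n\log T)$ for *strongly monotone* problems. In these problems, a policy optimized for given distributions does not lose value when the distributions increase stochastically.

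These results are measured against the bandit lower bound $\Omega(\sqrt{nT})$. They leave open whether learning $n$ distributions under a monotone reward is any harder than learning $n$ means, and if so, by how much.

### 1.1 Our results

We show that it is harder by a factor of exactly $\sqrt{\log(ek)}$, up to constants. Table 1 summarizes the bounds.

**Table 1.** Regret for rewards in $[0,1]$. Each bound is capped at $T$.

| Source | Setting | Regret |
|---|---|---|
| Chen et al. (2016) | monotone, non-adaptive | $O(\sqrt{knT\log T})$ |
| Agarwal et al. (2024) | monotone optimum, support size $s$ | $\tilde O(n\sqrt{sT})$ |
| Zhuo and Nagarajan (2026) | strongly monotone | $O(\sqrt{nT}\log^{3/2}T+n\log T)$ |
| Auer et al. (2002b) | $k=1$ | $\Omega(\sqrt{nT})$ |
| **Theorems 1 and 2** | monotone probing | $\Theta(\sqrt{nT\log(ek)})$ |
| **Theorem 3** | any probing, support size $s$ | $O(\sqrt{nT(s+\log k)})$ and $\Omega(\sqrt{nsT})$ |

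The proofs rest on three ideas.

1. **Exploration by age.** A bonus proportional to the inverse sample count produces a harmonic sum, and hence an extra logarithm. We instead pay a subsidy proportional to the time since the last probe. The total paid has a bound that does not depend on how the probes are scheduled. The total offered still covers the accumulated estimation error of the optimal policy.

2. **Estimation at $\log k$ scales.** Only $O(\log(ek))$ quantile scales of each distribution need to be resolved. We let the resulting error bounds fail with a probability that does not vanish with $T$, and control the expected size of the failure.

3. **Rewards indexed by a random code.** For the lower bound, we hide about $\log k$ signs in each item. A block of items is valuable when its signs form a codeword. Recognizing such a block takes as many samples, up to a constant, as estimating its signs.

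Our upper bound has two restrictions. First, observed values may guide the choice of probes but may not change which probes are allowed. This excludes some strongly monotone problems, such as posted pricing in which a sale forces the round to end. Second, PAS needs an exact planner for the problem with additive probing prices, whereas the earlier frameworks also accept approximation oracles. Such a planner runs in polynomial time for Pandora's box and the single-choice prophet inequality.

Every monotone probing problem is strongly monotone (Appendix A.1). Our lower bound therefore rules out regret $O(\sqrt{nT})$ for that larger class too.

### 1.2 Related work

**Removing logarithms in bandits.** For linear semi-bandits, optimistic indices give regret $O(\sqrt{knT\log T})$ (Kveton et al. 2015). The analysis of MOSS avoids a union bound over time by bounding the expectation of the largest violation of a confidence bound. Ye et al. (2025) sum these expectations over the $k$ optimal arms to remove $\log T$ in top-$k$ selection. We use the same accounting for the items probed by the optimal policy.

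**Learning stochastic optimization.** Guo et al. (2021) showed that $\tilde O(n/\varepsilon^2)$ complete samples suffice for strongly monotone problems. Gatmiry et al. (2024) studied Pandora's box and prophet inequalities with bandit feedback, and Liu et al. (2025) obtained $\tilde O(\sqrt{nT})$ for both with semi-bandit feedback. A particular problem can be easier than the worst case: Wang (2026) obtains logarithmic dependence on $n$ for the prophet inequality. Harada, Kawase and Sumita (2026) study semi-bandit learning without monotonicity.

**Techniques.** Bonuses that grow with the time since an action was tried go back to Sutton (1990). Our linear subsidy behaves like a deterministic form of inverse-gap weighting (Abe and Long 1999). The total-variance argument comes from reinforcement learning (Azar, Osband and Munos 2017). As in Lee and Oh (2025), we split an error into a multiple of the variance and a multiple of the inverse count.

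The factor $\log k$ parallels the logarithmic statistical dimension of the monotone cone (Amelunxen et al. 2014). We obtain uniformity over sample sizes from reverse submartingales, as in Manole and Ramdas (2023). The lower bound uses the soft-covering idea of Wyner (1975).

## 2 Preliminaries

There are $n$ items. Item $i$ has an unknown distribution $D_i$ on $[0,1]$. In each round it takes a fresh value $X_i\sim D_i$, independently across items and rounds.

A *probing problem* is a known finite rooted tree. Each edge is either *plain* or *probes* one item and reveals its value. No root-to-leaf path probes an item twice or probes more than $k$ items. Let $S(u)$ be the set of items probed on the path to node $u$.

Each leaf $v$ has a known offset $o_v\in\mathbb R$ and a known Borel function $f_v:[0,1]^{S(v)}\to[0,1]$. A *policy* walks from the root to a leaf, choosing each edge from the values revealed so far. At leaf $v$ it earns $o_v+f_v(X_{S(v)})$. The problem is *monotone* if every $f_v$ is nondecreasing in each coordinate. It is *non-adaptive* if only the root has more than one child.

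In Pandora's box, $f_v$ is the largest revealed value and $-o_v$ is the total opening cost, which may be arbitrarily large. In the prophet inequality, $f_v$ is the last revealed value. The semi-bandits of Chen et al. (2016) are monotone and non-adaptive.

Let $V(\sigma)$ be the expected reward of policy $\sigma$ under $D$, and let $q_i(\sigma)$ be the probability that it probes item $i$. Then $\sum_iq_i(\sigma)\le k$. Let $\sigma^*$ maximize $V$. In round $t$ the learner runs a policy $\sigma_t$ and observes the values in the probed set $S_t$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(V(\sigma^*)-V(\sigma_t)\big).$$
The minimax regret of a class of problems is $\sup_{\text{problem}}\inf_{\text{learner}}\sup_DR(T)$.

**Planning with prices.** Fix distributions $\hat D=(\hat D_i)_i$ and prices $c\in\mathbb R^n$, where $c_i$ is credited when item $i$ is probed. For a leaf $v$, put
$$\pi_v=o_v+\sum_{i\in S(v)}c_i,\qquad W(v,x)=\pi_v+f_v(x).$$
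For an edge $e=(u,u')$ and $x\in[0,1]^{S(u)}$, define by backward induction
$$W(e,x)=\begin{cases}W(u',x)&\text{if $e$ is plain},\\ \int W(u',(x,y))\,\hat D_i(dy)&\text{if $e$ probes $i$},\end{cases}\qquad W(u,x)=\max_{e\text{ leaving }u}W(e,x).$$
A policy is *greedy for $(\hat D,c)$* if it takes a maximizing edge at every $(u,x)$, including values $x$ outside the support of $\hat D$. For Pandora's box, one can open all boxes of nonpositive net cost and then follow the index rule of Weitzman (1979).

**Notation.** We write $Pg=\int g\,dP$ and $z_+=\max\{z,0\}$. The letter $C$ denotes universal constants. We may assume that successive probes of item $i$ read successive entries of an i.i.d. sequence drawn from $D_i$ in advance. The empirical distribution of its first $N$ entries is $\hat D_i^{(N)}$, and $\hat D_i^{(0)}$ is the point mass at $0$.

## 3 PAS Algorithm and Its Regret Analysis

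Section 3.1 gives the algorithm, and Section 3.2 bounds its regret. Section 3.3 proves the matching lower bound, and Section 3.4 drops monotonicity. The lemmas are proved in Appendix A.

### 3.1 The PAS algorithm

Let $N_{i,t}$ be the number of probes of item $i$ before round $t$. Its *age* is $a_{i,t}=t-t'$, where $t'$ is the last earlier round in which it was probed, or $0$ if there is none. Given a parameter $d\ge1$, set
$$t_0=\lceil16nd\rceil,\qquad \beta_t=616\sqrt{\frac{dt}{n}},\qquad \eta_t=\frac{24\beta_\tau}{\tau}\quad\text{with }\tau=\max\{t,t_0\}.$$
We have not optimized the constants.

> **Algorithm 1: Planning with Age Subsidies (PAS)**
>
> **Input:** a probing problem and a parameter $d$.
>
> For $t=1,2,\dots$:
>
> 1. If $t\le t_0$, set $c_i=\eta_ta_{i,t}$ for all $i$. Walk to a leaf maximizing $\pi_v+f_v(0)$, whatever values are revealed.
> 2. If $t>t_0$, set
> $$\hat D_i=\hat D_i^{(N_{i,t})},\qquad c_i=\eta_ta_{i,t}-\frac{2\beta_t}{N_{i,t}+1}$$
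> for all $i$, and run a policy that is greedy for $(\hat D,c)$.
> 3. Record the revealed values and update the counts and ages.

Step 1 is the planning problem with all values equal to $0$, so each round uses one planning call. In Step 2, the negative term protects against items that look good by chance. The age term drives exploration.

**Theorem 1.** *For every monotone probing problem, every $D$ and every $T$, PAS with $d=\ln(ek)$ satisfies*
$$R(T)\le C\min\Big\{T,\sqrt{nT\ln(ek)}\Big\}.$$

### 3.2 Regret analysis for monotone rewards

Let $\mathcal G$ be the class of nondecreasing functions from $[0,1]$ to $[0,1]$. We measure the error of an estimate $P'$ of $P$ by
$$\psi_\varepsilon(P',P)=\sup_{g\in\mathcal G}\Big\{|P'g-Pg|-\varepsilon\Big(\operatorname{Var}_Pg+\frac1k\Big)\Big\}.$$
The first lemma splits the regret of one round among the items. Its error terms do not depend on the size of the prices or offsets.

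**Lemma 1.** *Let $0<\varepsilon\le1/4$, let $\hat\sigma$ be greedy for $(\hat D,c)$, and put $\psi_i=\psi_\varepsilon(\hat D_i,D_i)$. For every policy $\sigma$,*
$$V(\sigma)-V(\hat\sigma)\le8\varepsilon+\sum_iq_i(\hat\sigma)(2\psi_i+c_i)+\sum_iq_i(\sigma)(2\psi_i-c_i).$$

After $N$ samples, the error $\psi_\varepsilon$ is typically $O(d/(\varepsilon N))$. Define the excess
$$\zeta_i^\varepsilon(N)=\Big(\psi_\varepsilon\big(\hat D_i^{(N)},D_i\big)-\frac{616\,d}{\varepsilon(N+1)}\Big)_+.$$

**Lemma 2.** *For $d=\ln(ek)$, $0<\varepsilon\le1/4$ and every item $i$,*
$$\mathbb E\sup_{N\ge0}\zeta_i^\varepsilon(N)\le\frac{C\varepsilon}{k},\qquad\sum_{N\ge0}\mathbb E\,\zeta_i^\varepsilon(N)\le\frac C\varepsilon.$$

The last lemma gives an upper bound on the subsidy paid and a lower bound on the subsidy offered.

**Lemma 3.** *For every item $i$ and every sequence of probed sets,*
$$\text{(a)}\ \ \sum_{t\le T:\ i\in S_t}\eta_ta_{i,t}\le\sum_{t\le T}\eta_t,\qquad\quad\text{(b)}\ \ \sum_{t_0<t\le T}\frac{4\beta_t}{N_{i,t}+1}\le\sum_{t\le T}\eta_ta_{i,t}.$$

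**Proof of Theorem 1.** Write $\Delta_t=V(\sigma^*)-V(\sigma_t)$ and $q_i^*=q_i(\sigma^*)$.

For $t\le t_0$, the chosen leaf has $\pi_v\ge\max_{v'}\pi_{v'}-1$. The reward plus prices of any policy is at most $\max_{v'}\pi_{v'}+1$. Hence
$$\Delta_t\le2+\sum_i\big(q_i(\sigma_t)-q_i^*\big)\eta_ta_{i,t}.\tag{1}$$

For $t>t_0$, let $\varepsilon_t$ be the smallest integer power of $2$ that is at least $\sqrt{nd/t}$. Then $\varepsilon_t\le1/4$ and $616d/\varepsilon_t\le\beta_t$. Put $\zeta_{i,t}=\zeta_i^{\varepsilon_t}(N_{i,t})$. The error of item $i$ is at most $\beta_t/(N_{i,t}+1)+\zeta_{i,t}$, so Lemma 1 gives
$$\Delta_t\le8\varepsilon_t+\sum_iq_i(\sigma_t)\big(\eta_ta_{i,t}+2\zeta_{i,t}\big)+\sum_iq_i^*\Big(\frac{4\beta_t}{N_{i,t}+1}+2\zeta_{i,t}-\eta_ta_{i,t}\Big).\tag{2}$$

Sum (1) and (2) over $t\le T$ and apply Lemma 3(b). Both $a_{i,t}$ and $\zeta_{i,t}$ are determined before round $t$, so we may replace $q_i(\sigma_t)$ by $\mathbb 1\{i\in S_t\}$ inside expectations. Lemma 3(a) then yields
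$$R(T)\le2\min\{T,t_0\}+n\sum_{t\le T}\eta_t+\sum_{t_0<t\le T}\Big(8\varepsilon_t+2\sum_iq_i^*\,\mathbb E\zeta_{i,t}+2\,\mathbb E\sum_{i\in S_t}\zeta_{i,t}\Big).\tag{3}$$
The first two terms are at most $C\min\{T,\sqrt{ndT}\}$. This finishes the proof if $T\le t_0$.

Suppose now that $T>t_0$, so that $\sqrt{ndT}\le T$. The weights $q_i^*$ are deterministic and sum to at most $k$. The first bound of Lemma 2 therefore gives $\sum_iq_i^*\,\mathbb E\zeta_{i,t}\le C\varepsilon_t$. Moreover, $\sum_{t_0<t\le T}\varepsilon_t\le4\sqrt{ndT}$.

For each pair $(i,N)$, at most one round has $i\in S_t$ and $N_{i,t}=N$. Summing the second bound of Lemma 2 over the dyadic values of $\varepsilon_t$ gives
$$\mathbb E\sum_{t_0<t\le T}\sum_{i\in S_t}\zeta_{i,t}\le\frac{Cn}{\varepsilon_T}\le C\sqrt{nT}.$$
Substituting these bounds in (3) proves the theorem. ∎

### 3.3 A matching lower bound

**Theorem 2.** *For all $n\ge2$, $1\le k\le n$ and $T\ge1$, there is a non-adaptive monotone problem with zero offsets on which every learner has, for some $D$,*
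$$R(T)\ge C^{-1}\min\Big\{T,\sqrt{nT\ln(ek)}\Big\}.$$

We reduce the theorem to a construction for a single item. In the next lemma, $u_\ell$ is a direction in which the density of the item can be perturbed, and $\phi_\ell$ is a feature that responds to that direction only.

**Lemma 4.** *Let $h,r$ be positive integers with $2h\le n$ and $hr\ge512$. Let $Q$ be a finitely supported distribution on $[0,1]$. Suppose that Borel functions $\phi_\ell,u_\ell:[0,1]\to\mathbb R$, for $\ell\in[r]$, satisfy*
$$Q\phi_\ell=Qu_\ell=0,\qquad Q(\phi_\ell u_{\ell'})=\mathbb 1\{\ell=\ell'\}.$$
*Suppose also that $H=\max\{\sum_\ell|\phi_\ell|,\sum_\ell|u_\ell|\}$ satisfies $QH^2\le8r$, and $H\le2\sqrt{hr}$ on the support of $Q$.*

*Then for every $T$ there is a non-adaptive problem with $h$ probes and zero offsets on which every learner has $R(T)\ge C^{-1}\min\{T,\sqrt{nrT}\}$ for some $D$. Each $D_i$ has the same support as $Q$. If every $\phi_\ell$ is nondecreasing, the problem is monotone.*

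**Proof of Theorem 2.** Put $h=\min\{k,\lfloor n/2\rfloor\}\ge k/3$ and $r=\lfloor\log_4h\rfloor$. Then $\ln(ek)\le C(r+1)$.

If $hr<512$, then $\ln(ek)\le C$. An $n$-armed bandit is a non-adaptive monotone problem with one probe. The claim follows from the lower bound $\Omega(\min\{T,\sqrt{nT}\})$ for Bernoulli arms (Auer et al. 2002b).

Otherwise, let $Q$ be supported on $\{0,1/r,\dots,1\}$ with $Q([\ell/r,1])=4^{-\ell}$. Its mass $Q_j$ at $j/r$ lies between $\frac34\cdot4^{-j}$ and $4^{-j}$. Define
$$\phi_\ell(x)=2^\ell\big(\mathbb 1\{x\ge\ell/r\}-4^{-\ell}\big),\qquad u_\ell(x)=2^{-\ell}\Big(\frac{\mathbb 1\{x=\ell/r\}}{Q_\ell}-\frac{\mathbb 1\{x=(\ell-1)/r\}}{Q_{\ell-1}}\Big).$$
These functions are centered, each $\phi_\ell$ is nondecreasing, and
$$Q(\phi_\ell u_{\ell'})=2^{\ell-\ell'}\big(\mathbb 1\{\ell'\ge\ell\}-\mathbb 1\{\ell'-1\ge\ell\}\big)=\mathbb 1\{\ell=\ell'\}.$$
At $x=j/r$ we have
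$$\sum_\ell|\phi_\ell|\le\sum_{\ell\le j}2^\ell+1\le2^{j+1},\qquad\sum_\ell|u_\ell|\le\frac{3\cdot2^{-j}}{2Q_j}\le2^{j+1}.$$
Thus $H\le2^{r+1}\le2\sqrt h$ on the support, and $QH^2\le4(r+1)\le8r$. Lemma 4 applies. ∎

### 3.4 Extension to non-monotone rewards

The upper bound uses monotonicity only to limit the class $\mathcal G$. A bound on the support size serves the same purpose.

**Theorem 3.** *Let $n\ge2$, $1\le k\le n$ and $s\ge2$, and suppose that each $D_i$ is supported on at most $s$ unknown points. On every probing problem, PAS with $d=s+\ln k$ satisfies*
$$R(T)\le C\min\Big\{T,\sqrt{nT(s+\ln k)}\Big\}.$$
*The minimax regret of this class is at least $C^{-1}\min\{T,\sqrt{nsT}\}$.*

The proof is in Appendix A.3. The two bounds match when $s\ge\ln k$. In the minimax sense, arbitrary distributions under a monotone reward are therefore as hard as distributions on about $\log k$ points under an arbitrary reward.

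## 4 Conclusion and Future Work

We determined the minimax semi-bandit regret of monotone probing up to a universal constant, for every number of items, probes and rounds. The factors of $\log T$ in earlier bounds can be removed, while a factor $\sqrt{\log k}$ is necessary.

Three questions remain. Does the same rate hold when outcomes restrict later probes? Can it be attained with only an approximation oracle for the unpriced problem? What is the exact rate for supports of size $s<\ln k$?

## A Technical Proofs of Section 3

### A.1 Proofs of Section 3.2

We use two published inequalities for i.i.d. samples $X_1,\dots,X_m$.

**Fact 1** (Massart 1990). *The supremum distance $K_m$ between the empirical and true distribution functions satisfies $\Pr(K_m>z)\le2e^{-2mz^2}$ for all $z>0$. In particular, $\mathbb E[mK_m^2]\le1$.*

**Fact 2** (Bousquet 2002). *Let $\mathcal F$ be a countable class of centered functions with $|f|\le b$ and $\operatorname{Var}f\le1$, and let $Z=\sup_{f\in\mathcal F}\sum_{j\le m}f(X_j)$. For $x>0$, with probability at least $1-e^{-x}$,*
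$$Z\le\mathbb EZ+\sqrt{2x(m+2b\,\mathbb EZ)}+\frac{bx}3\le2\,\mathbb EZ+\sqrt{2mx}+\frac{4bx}3.$$

Every $g\in\mathcal G$ is a pointwise limit of nondecreasing step functions with rational breakpoints and values. All suprema over $\mathcal G$ below may therefore be taken over a countable class.

**Proof of Lemma 1.** Let $M(u)$ be the largest $\pi_v$ among the leaves below $u$, and put $Y(u,x)=W(u,x)-M(u)$. By backward induction, $Y(u,\cdot)$ is nondecreasing and takes values in $[0,1]$. Indeed, for $e=(u,u')$ the function $W(e,\cdot)$ is nondecreasing with values in $[M(u'),M(u')+1]$, and $M(u)=\max_{u'}M(u')$.

Run any policy $\sigma$ under $D$, and consider a step from $(u,x)$ along $e=(u,u')$. Put $\alpha=W(u,x)-W(e,x)\ge0$. If $e$ probes item $i$, then $g(y)=Y(u',(x,y))$ belongs to $\mathcal G$, and we set
$$\mu=D_ig,\qquad\delta=\hat D_ig-D_ig,\qquad\nu=\operatorname{Var}_{D_i}g.$$
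If $e$ is plain, set $\mu=Y(u',x)$ and $\delta=\nu=0$.

An unprobed value is independent of the walk so far. Given the walk and $e$, the next value $Y'$ of $Y$ thus has mean $\mu$ and variance $\nu$. The next value of $W$ has mean $W(u,x)-\alpha-\delta$. Telescoping over the steps gives
$$W(\mathrm{root})-V_c(\sigma)=\mathbb E\sum\alpha+\mathbb E\sum\delta,\qquad\text{where }V_c(\sigma)=V(\sigma)+\sum_ic_iq_i(\sigma).\tag{4}$$

Next we bound the total variance. Since $M(u)\ge M(u')$, we have $Y(u,x)\le\mu+\delta+\alpha$. Both $Y(u,x)$ and $\mu$ lie in $[0,1]$, so $Y(u,x)^2-\mu^2\le2|\delta|+2\alpha$. It follows that
$$\nu\le\mathbb E[Y'^2\mid u,x,e]-Y(u,x)^2+2|\delta|+2\alpha.$$
Write $\mathcal A=\mathbb E\sum\alpha$ and $\mathcal E=\mathbb E\sum|\delta|$. Telescoping again gives $\mathbb E\sum\nu\le1+2\mathcal E+2\mathcal A$.

At a probe of item $i$, we have $|\delta|\le\varepsilon(\nu+1/k)+\psi_i$. There are at most $k$ probes. With $\Psi(\sigma)=\sum_iq_i(\sigma)\psi_i$, we obtain
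$$\mathcal E\le\varepsilon(2+2\mathcal E+2\mathcal A)+\Psi(\sigma).$$
Since $\varepsilon\le1/4$, this implies $\mathcal E\le4\varepsilon+\mathcal A+2\Psi(\sigma)$.

By (4), every policy satisfies
$$V_c(\sigma)\le W(\mathrm{root})-\mathcal A+\mathcal E\le W(\mathrm{root})+4\varepsilon+2\Psi(\sigma).$$
The greedy policy has $\mathcal A=0$, so (4) also gives
$$V_c(\hat\sigma)\ge W(\mathrm{root})-4\varepsilon-2\Psi(\hat\sigma).$$
Subtracting proves the lemma. ∎

*Remark.* Take $c=0$ and suppose that each $D_i$ stochastically dominates $\hat D_i$. Then $\delta\le0$ at every step, and (4) gives $V(\hat\sigma)\ge W(\mathrm{root})$. The right side is the optimal value under $\hat D$. Hence monotone probing problems are strongly monotone.

**Proof of Lemma 2.** Write $P=D_i$, $P_N=\hat D_i^{(N)}$, $\psi(N)=\psi_\varepsilon(P_N,P)$ and $B=616d/\varepsilon$. Since $\psi(0)\le1\le B$, we have $\zeta_i^\varepsilon(0)=0$.

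*Step 1: the expected normalized error.* We claim that for every $m\ge1$,
$$\mathbb E\sup_{g\in\mathcal G}\frac{m|P_mg-Pg|}{\sqrt{\operatorname{Var}_Pg+1/k}}\le13\sqrt{md}.\tag{5}$$
Composing $g$ with the quantile function of $P$, we may assume that $P$ is uniform on $(0,1)$.

Let $J=\lceil\log_2(2k)\rceil\le2d$. Partition $(0,1/2]$ into the cell $(0,2^{-J}]$ and the cells $(2^{-j-1},2^{-j}]$ for $1\le j<J$. Partition $(1/2,1)$ symmetrically, giving $2J$ cells in all.

Put $\bar g=g-g(1/2)$ and $G_I=\sup_I|\bar g|$ for each cell $I$. The number $g(1/2)$ is a median of $g$, so it lies within one standard deviation of the mean. Hence $P\bar g^2\le2\operatorname{Var}_Pg$.

Each cell $I$ other than the two extreme cells has an outer neighbor $I'$. This neighbor has length at least $|I|/2$, and $|\bar g|\ge G_I$ on it. Thus $G_I^2|I|\le2\int_{I'}\bar g^2$. The extreme cells have total length at most $1/k$, and $G_I\le1$. Therefore
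$$\sum_IG_I^2|I|\le4\operatorname{Var}_Pg+\frac1k.\tag{6}$$

Let $\Gamma_I$ be the supremum of $m|P_m(A)-P(A)|$ over intervals $A\subseteq I$. Let $m_I$ be the number of samples in $I$. Given $m_I$, these samples are uniform on $I$; let $K_I$ be the distance of Fact 1 for them, with $K_I=0$ if $m_I=0$. Then $\Gamma_I\le2m_IK_I+\big|m_I-m|I|\big|$, so
$$\mathbb E\Gamma_I^2\le8\,\mathbb Em_I+2\operatorname{Var}m_I\le10m|I|.$$

On each cell, $\bar g$ has constant sign and the superlevel sets of $|\bar g|$ are intervals. Integrating over levels and applying Cauchy–Schwarz with (6),
$$m|P_mg-Pg|\le\sum_IG_I\Gamma_I\le2\sqrt{\operatorname{Var}_Pg+1/k}\ \Big(\sum_I\frac{\Gamma_I^2}{|I|}\Big)^{1/2}.$$
The left side of (5) is thus at most $2\sqrt{20mJ}\le13\sqrt{md}$.

*Step 2: the probability of an excess.* Put $v=1/k+d/m$. Apply Fact 2 to the functions
$$\pm\frac{g-Pg}{\sqrt{\operatorname{Var}_Pg+v}},\qquad g\in\mathcal G,$$
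with $b=\sqrt{m/d}$ and $x=4d$. By (5), with probability at least $1-e^{-4d}$ we have $Z\le(26+\sqrt8+16/3)\sqrt{md}\le35\sqrt{md}$. On this event, every $g\in\mathcal G$ satisfies
$$|P_mg-Pg|\le35\sqrt{\frac{(\operatorname{Var}_Pg+v)d}{m}}\le\varepsilon\Big(\operatorname{Var}_Pg+\frac1k\Big)+\frac{308d}{\varepsilon m}.$$
So $\xi_m=(\psi(m)-B/(2m))_+$ satisfies
$$\Pr(\xi_m>0)\le e^{-4d}.\tag{7}$$

*Step 3: the size of an excess.* Each $g\in\mathcal G$ is an average of indicators of half-lines, so $\psi(m)\le K_m-\varepsilon/k$. By Fact 1, for $z\ge0$,
$$\Pr(\xi_m>z)\le2\exp\Big(-2m\Big(z+\frac B{2m}+\frac\varepsilon k\Big)^2\Big).\tag{8}$$
Take the geometric mean of (7) and (8), and use $2e^{-4d}\le k^{-4}$. This gives
$$\Pr(\xi_m>z)\le k^{-2}\exp\Big(-mz^2-\frac{B^2}{4m}-\frac{m\varepsilon^2}{k^2}\Big).$$
Integrating against $2z\,dz$, we obtain
$$\|\xi_m\|_2\le\frac1{k\sqrt m}\exp\Big(-\frac{B^2}{8m}-\frac{m\varepsilon^2}{2k^2}\Big).\tag{9}$$

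*Step 4: all sample sizes.* By exchangeability, the conditional expectation of $P_Ng$ given $P_{N+1}$ and all later samples is $P_{N+1}g$. The error $\psi(N)$ is a supremum of convex functions of these averages. Hence $(\psi(N)-B/(2m))_+$, for $N\ge m$, is a nonnegative reverse submartingale.

For $m\le N<2m$ we have $B/(N+1)\ge B/(2m)$. Doob's $L^2$ inequality therefore gives
$$\mathbb E\max_{m\le N<2m}\zeta_i^\varepsilon(N)\le2\|\xi_m\|_2.$$
Summing over $m\in\{1,2,4,\dots\}$ and using (9),
$$\mathbb E\sup_N\zeta_i^\varepsilon(N)\le\frac2k\sum_m\frac{e^{-B^2/(8m)}}{\sqrt m}\le\frac C{kB}\le\frac{C\varepsilon}k,$$
$$\sum_N\mathbb E\,\zeta_i^\varepsilon(N)\le\frac2k\sum_m\sqrt m\,e^{-m\varepsilon^2/(2k^2)}\le\frac C\varepsilon.$$
To bound the two dyadic sums, split them at $m=B^2$ and $m=k^2/\varepsilon^2$ respectively, and use $e^{-y}\le\min\{1,1/y\}$. Each part is then a geometric series. ∎

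**Proof of Lemma 3.** (a) As $t$ ranges over the rounds that probe $i$, the intervals $(t-a_{i,t},t]$ are disjoint. Since $\eta$ is nonincreasing, $\eta_ta_{i,t}$ is at most the sum of $\eta_j$ over the corresponding interval.

(b) Cut the rounds $1,\dots,t$ after each probe of $i$ that precedes round $t$. This gives $N_{i,t}+1$ runs. On a run of length $\ell$ the ages are $1,\dots,\ell$, which sum to at least $\ell^2/2$. By Cauchy–Schwarz,
$$\sum_{j\le t}a_{i,j}\ge\frac{t^2}{2(N_{i,t}+1)}.$$
Consequently,
$$\sum_{t_0<t\le T}\frac{4\beta_t}{N_{i,t}+1}\le8\sum_{j\le T}a_{i,j}\sum_{t\ge\max\{j,t_0\}}\frac{\beta_t}{t^2}.$$
Since $\sum_{t\ge\tau}t^{-3/2}\le3\tau^{-1/2}$, the inner sum is at most $3\beta_\tau/\tau$ with $\tau=\max\{j,t_0\}$. This equals $\eta_j/8$. ∎

### A.2 Proofs of Section 3.3

**Proof of Lemma 4.** Form $L=\lfloor n/h\rfloor\ge2$ disjoint blocks of $h$ items. Leftover items have distribution $Q$ and are never probed. Set
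$$p=hr,\qquad m=\Big\lfloor\frac{3T}{2L}\Big\rfloor,\qquad\varepsilon=\min\Big\{\frac14,\sqrt{\frac{Lp}{384T}}\Big\}.$$
Then $m\le3T/4$, $8m\varepsilon^2\le p/32$ and $Lp\ge nr/2$.

*Step 1: distributions.* For $\theta\in\{\pm1\}^{h\times r}$, give the $i$-th item of a block the density
$$1+\frac\varepsilon{\sqrt p}\sum_\ell\theta_{i\ell}u_\ell$$
with respect to $Q$. It integrates to $1$ and is at least $1-2\varepsilon>0$. Its second moment is at most $1+8\varepsilon^2/h$.

Let $P_\theta$ be the resulting product law of the block, and let $P_0=Q^{\otimes h}$. Then
$$P_0\Big(\frac{dP_\theta}{dP_0}\Big)^2\le e^{8\varepsilon^2},\qquad\chi^2(P_\theta\,\|\,P_0)\le16\varepsilon^2.\tag{10}$$

*Step 2: rewards.* For $w\in\{\pm1\}^{h\times r}$, define
$$Z_w(x)=\frac1{\sqrt p}\sum_{i,\ell}\frac{1+w_{i\ell}}2\,\phi_\ell(x_i).$$
The assumptions on $\phi_\ell$ and $u_\ell$ give
$$P_\theta Z_w=\frac{\varepsilon}{2p}\big(\langle\mathbf 1,\theta\rangle+\langle w,\theta\rangle\big).\tag{11}$$
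Under $P_0$, the variable $Z_w$ is a sum of $h$ independent centered terms. Each is bounded by $2$ in absolute value and has variance at most $8/h$. Hence $P_0Z_w^4\le3\cdot8^2+4\cdot8\le15^2$.

Let $b=480$, let $\bar Z_w$ be $Z_w$ clipped to $[-b,b]$, and put
$$f_w=\frac12+\frac{\bar Z_w-P_0\bar Z_w}{4b}.$$
This function takes values in $[0,1]$. It is nondecreasing if every $\phi_\ell$ is.

Since $|Z_w-\bar Z_w|\le Z_w^2/(4b)$, Cauchy–Schwarz and (10) give
$$\big|(P_\theta-P_0)(Z_w-\bar Z_w)\big|\le4\varepsilon\cdot\frac{15}{4b}=\frac\varepsilon{32}.$$
As $P_0Z_w=0$, it follows that
$$\Big|4b\Big(P_\theta f_w-\frac12\Big)-P_\theta Z_w\Big|\le\frac\varepsilon{32}.\tag{12}$$

*Step 3: the code.* Draw $A=\lceil e^{p/16}\rceil$ independent uniform sign arrays $w_1,\dots,w_A$. For a prior $\rho$ on sign arrays, let $\mathsf M_\rho=\int P_\theta^{\otimes m}\rho(d\theta)$. Let $\rho_{\rm all}$ be uniform on all arrays, and let $\rho_{\rm code}$ be uniform on the list $w_1,\dots,w_A$.

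By (10), the density of $P_\theta^{\otimes m}$ with respect to $P_0^{\otimes m}$ has second moment at most $e^{p/32}$. The density of $\mathsf M_{\rho_{\rm code}}$ is an average of $A$ independent such densities, whose mean is the density of $\mathsf M_{\rho_{\rm all}}$. The expected squared $L^2(P_0^{\otimes m})$ distance between the two is therefore at most $e^{p/32}/A\le e^{-p/32}$. Hence
$$\mathbb E\,\mathrm{TV}\big(\mathsf M_{\rho_{\rm code}},\mathsf M_{\rho_{\rm all}}\big)\le e^{-p/64}.$$

Define
$$\Theta_1=\big\{\theta:\langle\mathbf 1,\theta\rangle\ge-p/8\big\},\qquad\Theta_0=\big\{\theta:\langle\mathbf 1,\theta\rangle\le p/8,\ \max_{a\le A}\langle w_a,\theta\rangle\le p/2\big\}.$$
Hoeffding's inequality gives $\mathbb E\,\rho_{\rm code}(\Theta_1^c)\le e^{-p/128}$. For every list, it also gives
$$\rho_{\rm all}(\Theta_0^c)\le e^{-p/128}+Ae^{-p/8}\le3e^{-p/128}.$$
Since $p\ge512$, we can fix a list for which
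$$\mathrm{TV}\big(\mathsf M_{\rho_{\rm code}},\mathsf M_{\rho_{\rm all}}\big)+\rho_{\rm code}(\Theta_1^c)+\rho_{\rm all}(\Theta_0^c)\le5e^{-p/128}\le\frac16.$$

Let $\rho_1$ be $\rho_{\rm code}$ conditioned on $\Theta_1$, and let $\rho_0$ be $\rho_{\rm all}$ conditioned on $\Theta_0$. The triangle inequality gives
$$\mathrm{TV}(\mathsf M_{\rho_0},\mathsf M_{\rho_1})\le\frac16.\tag{13}$$

*Step 4: the problem.* At the root, the learner chooses a block and a listed array $w$. It then probes the whole block and earns $f_w$.

If a block has parameter $\theta\in\Theta_0$, then (11) gives $P_\theta Z_w\le5\varepsilon/16$ for every listed $w$. If $\theta$ lies in the support of $\rho_1$, then $w=\theta$ is available and gives $P_\theta Z_w\ge7\varepsilon/16$. By (12), the best action on a block of the second kind beats every action on a block of the first kind by at least $\varepsilon/(64b)$.

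Fix a learner, and let $T_j$ be the number of rounds in which it chooses block $j$. First draw all block parameters independently from $\rho_0$. Some block $j$ has $\mathbb ET_j\le T/L$. Since $m+1>3T/(2L)$, Markov's inequality gives $\Pr(T_j\le m)\ge1/3$.

Now draw the parameter of block $j$ from $\rho_1$ instead. The event $\{T_j\le m\}$ is determined by three independent objects: the learner's randomness, the sample sequences of the other blocks, and the first $m$ samples of block $j$. Only the law of the third has changed. By (13), the event now has probability at least $1/6$.

On this event the learner chooses other blocks in at least $T/4$ rounds. Its regret, averaged over the new prior, is therefore at least
$$\frac16\cdot\frac T4\cdot\frac\varepsilon{64b}\ge C^{-1}\min\big\{T,\sqrt{nrT}\big\}.$$
Some instance in the support of the prior has at least this regret. ∎

### A.3 Proofs of Section 3.4

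**Proof of Theorem 3.** For the upper bound, let $\mathcal G$ be the class of all Borel functions from $[0,1]$ to $[0,1]$. The proof of Lemma 1 used monotonicity only to place $g$ in $\mathcal G$, so that lemma still holds. Lemma 3 is unchanged.

The proof of Lemma 2 needs two changes for $d=s+\ln k$. In Step 1, Cauchy–Schwarz gives
$$|P_mg-Pg|^2\le\operatorname{Var}_Pg\cdot\sum_{y:\,P(y)>0}\frac{(P_m(y)-P(y))^2}{P(y)}.$$
The sum has expectation at most $s/m$, so (5) holds.

In Step 3, we have $\sup_g|P_mg-Pg|=\max_A(P_m(A)-P(A))$, where $A$ ranges over subsets of the support. Hoeffding's inequality and a union bound give (8) with the prefactor $2^s$ in place of $2$. Since $2^se^{-4d}\le k^{-4}$, inequality (9) follows as before. Thus Lemma 2 holds, and the proof of Theorem 1 gives $R(T)\le C\min\{T,\sqrt{ndT}\}$.

For the lower bound, put $h=\min\{k,\lfloor n/2\rfloor\}$ and $r=\lfloor s/2\rfloor$. If $hr<512$, then $s\le C$ and the Bernoulli bandit lower bound suffices. Otherwise, let $Q$ be uniform on distinct points $y_1,\dots,y_{2r}$, and take
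$$\phi_\ell(x)=u_\ell(x)=\sqrt r\,\big(\mathbb 1\{x=y_{2\ell}\}-\mathbb 1\{x=y_{2\ell-1}\}\big).$$
These functions are centered and orthonormal, and $H=\sqrt r$ on the support of $Q$. Lemma 4 gives regret at least $C^{-1}\min\{T,\sqrt{nsT}\}$. ∎
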